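# Deterministic Equilibria of Leader-Follower MDPs with Substitutable Followers – Symmetry Breaking, Equilibrium Selection and the Limits of Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Leader-Follower Markov Decision Process (LF-MDP) with substitutable followers, rewards and transitions depend on the other followers only through the number of them in each of $k$ states. Sabbadin and Viet proposed to compute deterministic equilibria on these counts, in polynomial time for fixed $k$. We show how far this can go when the model is given by time-dependent tables indexed by counts. Counting works while every game met has a pure equilibrium in which followers in the same state act alike. Beyond this we prove three lower bounds, each with two follower actions and one leader action.

First, suppose that every game met has a pure equilibrium, whichever pure equilibria are chosen at later steps. Finding the actions of a deterministic equilibrium in one given state is then PSPACE-complete, with $k=21$ and the horizon in the input. Second, for a larger constant $k$ and horizon 3, the existence of a deterministic equilibrium is NEXP-complete. Third, for such $k$ and horizon, finding the actions in one state is EXP-hard even when an equilibrium is promised to exist. The last two problems unconditionally require time exponential in the number of followers. None of these bounds concerns stochastic equilibria.

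## 1 Introduction

An LF-MDP [10] describes $n$ selfish followers who play a stochastic game, and a leader who acts on their rewards. With $k$ states per follower there are $k^n$ joint states, but only $O(n^{k-1})$ vectors of counts. Sabbadin and Viet [8] use this gap when followers are substitutable. They replace joint states by counts, and the followers in each state by one player. They state that the result is exact when the games met have deterministic equilibria, and recommend returning such equilibria whenever possible.

Deterministic equilibria need not share the symmetry of the model. Two situations from animal health management show why:

- **Volunteering:** one of several identical farms must host a surveillance test. Every pure equilibrium singles out a farm.
- **Conventions:** two farms must agree on one of two protocols. Their choice may depend on which other farms are infected, even if rewards depend only on how many are.

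We show that each effect can bring back the whole joint state space. Section 2 recalls the model and states the polynomial-time result of [8], with an amendment that it needs. Section 3 uses volunteering to prove PSPACE-completeness when backward induction can never run out of pure equilibria (Proposition 3). Section 4 uses conventions to prove NEXP-completeness and unconditional exponential lower bounds at horizon 3 (Propositions 7 and 8). By contrast, pure equilibria of one-shot anonymous games with a fixed number of actions can be found in polynomial time [3].

## 2 The model and its deterministic equilibria

### 2.1 States, actions, transitions and rewards

Followers have a common state set $S$ of size $k$ and a common action set $A^F$. The leader has action set $A^L$. A joint state $\sigma=(s_1,\dots,s_n)$ has count vector $c=(c_s)_{s\in S}$.

At step $t\le H$ the leader announces $a^L$, and the followers then choose actions $a_1,\dots,a_n$ simultaneously.

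- Follower $i$ receives $r^F_t(s_i,a^L,a_i,c)$.
- The leader receives $\sum_i r^L_t(s_i,a^L,a_i,c)$.
- If $t<H$, the followers move independently, with probabilities $p_t(s_i'\mid s_i,a_i,c)$.

These followers are substitutable in the sense of [8, Definition 2]. Time-dependent data are allowed in [8, footnote 3].

The sizes of $S$, $A^F$ and $A^L$ are fixed. The input $\mathcal M$ consists of $n$ and $H$ in unary and of the rational tables $p_t,r^F_t,r^L_t$. We write $[\,\cdot\,]$ for the indicator of a condition.

### 2.2 Policies and equilibria

A deterministic joint policy $\Delta$ specifies actions $\delta^L_t(\sigma)$ and $\delta^F_{t,i}(\sigma,a^L)$. Let $Q^{F,i}_\Delta(\sigma,t)$ be the expected reward of follower $i$ from step $t$ on, with value 0 after step $H$. In the game $G^t_{\sigma,a^L}$, follower $i$ has payoff

$$r^F_t(s_i,a^L,a_i,c)+E\big[Q^{F,i}_\Delta(\sigma',t+1)\mid \sigma,a_1,\dots,a_n\big].$$

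**Definition 1.** $\Delta$ is a *deterministic $\varepsilon$-equilibrium* if the following hold for all $t$ and $\sigma$:

- For every $a^L$, no follower gains more than $\varepsilon$ by deviating alone in $G^t_{\sigma,a^L}$.
- Given the followers' responses, the leader gains at most $\varepsilon$ by changing its current action.

For $\varepsilon=0$ we say *deterministic equilibrium*. These are the deterministic outputs of the backward induction in [8, Section 2.2].

A policy is *state-uniform* if followers in the same state always take the same action. It is *count-based* if the leader's action depends only on $(t,c)$ and the followers use a common function of $(t,c,a^L,s_i)$.

We study two problems:

- **Existence:** does $\mathcal M$ have a deterministic equilibrium?
- **Evaluation:** given an $\mathcal M$ that has one, and a pair $(t,\sigma)$, return the actions played at $(t,\sigma)$ in some deterministic equilibrium.

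Any method that produces an executable deterministic equilibrium solves Evaluation. Its hardness therefore does not come from the size of a policy table.

### 2.3 What counting achieves

Let $D$ be the product of all denominators in the input. Under a deterministic policy, values at step $t$ are integer multiples of $D^{-1-n(H-t)}$. They therefore have polynomially many digits.

Consider the backward induction that chooses, for each $(t,c,a^L)$, a Nash equilibrium of the form $d\in(A^F)^S$, where all followers in state $h$ play $d_h$. It then chooses a best leader action for each $(t,c)$. It stops if some game has no equilibrium of this form.

**Proposition 1 (after [8]).** *This procedure runs in polynomial time. If it completes, it returns a count-based deterministic equilibrium.*

**Proof:** By induction, a follower's later value depends only on its own state and the counts, and the leader's only on the counts. Fix $c$, $d$ and a follower in state $s$. The next count vector of the other followers has generating polynomial

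$$\prod_{h\in S}\Big(\sum_{h'\in S}p_t(h'\mid h,d_h,c)\,z_{h'}\Big)^{c_h-[h=s]}.$$

It has $O(n^{k-1})$ terms, and the chosen follower moves independently of the others. So the payoff of each of its actions is computable in polynomial time, as is the leader's payoff. There are only $|A^F|^k$ profiles $d$ to test. □

The test must use deviations by a single follower. In the reduced game of [8, Equation 13], all followers in a state deviate together, and Proposition 4 of [8] fails for that game.

**Example 1.** Let $n=H=2$ and $S=A^F=\{0,1\}$. A follower's next state is its action $a$, and its reward is $2c_1-3a$. From $(0,0)$ the merged player chooses action 1, which is worth 1 instead of 0. A follower who alone switches to action 0 receives 2.

### 2.4 Conventions for the lower bounds

Unless stated otherwise, the leader has one action and rewards are 0. A follower is *active* at $(t,\sigma)$ if its transition law depends on its action. Nobody is active at step $H$.

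We take $A^F=\{0,1\}$ and charge every inactive follower an extra cost of 1 for action 1. Action 0 is then its strict best response, and it plays 0 in every deterministic $\varepsilon$-equilibrium with $\varepsilon<1$. Only active followers need to be considered.

## 3 When all games have pure equilibria

**Definition 2.** $\mathcal M$ is *safe* if, for every $t$ and every deterministic equilibrium of steps $t+1,\dots,H$, every game $G^t_{\sigma,a^L}$ has a pure Nash equilibrium.

In a safe model, backward induction may choose pure equilibria arbitrarily and will always complete. A lower bound must hold however these choices are made.

We force the equilibrium to select one volunteer $f(W)$ from every nonempty set $W$ of followers. As in Zermelo's well-ordering argument [12], any such choice function orders the followers. Random audits then make the followers present themselves in this same order on every pass, so that they can serve as a memory.

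### 3.1 The construction

Take a quantified Boolean formula

$$\Phi=\mathsf Q_1x_1\cdots \mathsf Q_mx_m\,(C_1\wedge\dots\wedge C_q),$$

where the $C_j$ are clauses. Deciding its truth is PSPACE-complete [9]. We use $n=m+2$ followers and the following 21 states:

- Six *cell* states, made of a bit and a status: *waiting*, *raised* or *done*.
- Eight $\exists$-states, made of a proposal bit and two flags $\varphi,\psi$.
- Four $\forall$-states, made of a proposal bit and a coin.
- The states *candidate*, *claimant* and $\bot$.

There are $N=m(q+1)$ rounds $(j,i)$, with $0\le j\le q$ and $1\le i\le m$, in lexicographic order. Each round has three steps. An entry step comes before the rounds, and a claim step and a payment step come after them. Thus $H=3N+3$. Put $\rho=1/(2N)$.

During round $(j,i)$, a joint state is *regular* if it has one $\exists$-follower, one $\forall$-follower and $m$ cells, exactly $i-1$ of which are done. At the first two steps of the round, the other cells must all be waiting. At the entry step, regularity is defined as at the start of round $(0,1)$.

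Before the claim step, in an irregular state, candidates remain candidates and all other followers move to $\bot$. In a regular state the following rules apply, and anything not mentioned is unchanged.

**Entry.** With action 0, the $\exists$-follower receives $1/4$ and moves to $\bot$. With action 1 it stays.

**Round $(j,i)$, proposal.** If $j=0$, the $\mathsf Q_i$-follower sets its proposal bit to its action.

**Round $(j,i)$, call.** Each waiting cell that plays 1 becomes raised. The coin is redrawn and equals 1 with probability $\rho$.

**Round $(j,i)$, settlement.** Each raised cell receives $-1$. If no cell is raised, each waiting cell receives $-1/2$. There are then three cases.

1. If the number of raised cells is not 1, everybody moves to $\bot$.
2. If one cell is raised and the coin is 1, there is an *audit*. The raised and waiting cells become candidates, and everybody else moves to $\bot$.
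3. If one cell is raised and the coin is 0, these updates are made in order:
   - If $j=0$, the raised cell copies the proposal of the $\mathsf Q_i$-follower.
   - If $j\ge1$ and giving $x_i$ the raised cell's bit satisfies $C_j$, then $\varphi$ becomes 1.
   - If $i<m$, the raised cell becomes done. If $i=m$, all cells become waiting.
   - If $i=m$ and $j\ge1$, then $(\varphi,\psi)$ becomes $(0,\varphi\wedge\psi)$.

The last two steps apply in every joint state.

**Claim.** A candidate that plays 1 becomes a claimant. Everybody else moves to $\bot$. If there is exactly one $\exists$-follower and one $\forall$-follower, they receive $\psi$ and $-\psi$ respectively.

**Payment.** A claimant receives $1/\rho$ if it is the only claimant, and $-1$ otherwise.

Every rule uses only the step, the follower's own state and action, and the counts. The tables can therefore be written in polynomial time.

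### 3.2 Equilibria of the call games

Consider the claim step in a state with at least one candidate. The pure equilibria are exactly the profiles with one claimant. Indeed, with no claimant a candidate gains by claiming, with several a claimant gains by withdrawing, and with one every deviation loses.

Fix any choice of these equilibria. For nonempty $W$, let $f(W)\in W$ be the claimant chosen when the followers in $W$ are candidates and all others are in $\bot$. An audit leads to exactly such a state. It keeps no trace of the round, the stored bits or the cell that was raised.

**Proposition 2.** *Suppose a deterministic equilibrium is played after a call step. In a regular state at that call, with waiting set $W$, the only pure equilibrium is the one in which $f(W)$ alone is raised. Every cell then has value 0.*

**Proof:** We use backward induction on rounds. Cells have value 0 at the claim step. Proposals pay nothing and preserve regularity, so by induction cells have value 0 after case 3 of the current settlement.

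An audit is worth $[u=f(W)]/\rho$ to follower $u$. Done cells thus receive 0. If $W'\subseteq W$ is the set of raised cells, the payoff of $u\in W$ is

$$\begin{cases}-1/2 & \text{if } W'=\emptyset,\\ [u=f(W)]-[u\in W'] & \text{if } |W'|=1,\\ -[u\in W'] & \text{if } |W'|\ge2.\end{cases}$$

If $W'=\emptyset$, then $f(W)$ gains by playing 1. If $W'=\{u\}$ with $u\ne f(W)$, then $u$ improves from $-1$ to $-1/2$ by withdrawing. If $|W'|\ge2$, a member of $W'$ improves from $-1$ to at least 0 by withdrawing. If $W'=\{f(W)\}$, all cells receive 0, and a deviation gives $-1/2$ or $-1$. □

### 3.3 Complexity of safe models

**Proposition 3 (Safe models).** *On safe models, Evaluation can be solved in polynomial space. It is PSPACE-hard with $k=21$, $|A^F|=2$ and $|A^L|=1$.*

**Proof:** For the upper bound, always choose the lexicographically first pure equilibrium and the first best leader action. By safety, this defines a deterministic equilibrium. Compute its actions and values at $(t,\sigma)$ by enumerating leader actions, profiles, deviations and successor states, with recursive calls at step $t+1$. The recursion has depth $H$, and each level stores polynomially many bits.

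The model of Section 3.1 is safe. Claim games and regular call games have pure equilibria by Section 3.2. Every other game has at most one active follower.

Fix any deterministic equilibrium, and a regular initial state with $\varphi=0$ and $\psi=1$. Let $W_1$ be the set of its cells, and define

$$u_i=f(W_i),\qquad W_{i+1}=W_i\setminus\{u_i\}.$$

Suppose the $\exists$-follower stays at the entry step. By Proposition 2, until an audit occurs, round $(j,i)$ raises $u_i$, whatever the proposals were. Pass 0 thus stores the proposal for $x_i$ in $u_i$, and pass $j\ge1$ evaluates $C_j$ on the stored assignment. If no audit occurs, the final $\psi$ is the truth value of $C_1\wedge\dots\wedge C_q$.

An audit gives 0 to both quantifier followers, and its probability does not depend on the proposals. They are therefore playing the usual zero-sum game of $\Phi$, with stakes multiplied by a positive factor that depends only on the step. By backward induction, staying at the entry step is worth

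$$(1-\rho)^N\,[\Phi\text{ is true}]$$

to the $\exists$-follower. Since $(1-\rho)^N\ge1/2$ and leaving is worth $1/4$, its first action is 1 exactly when $\Phi$ is true. □

If the leader is given the rewards of the $\exists$-follower, its equilibrium value is either $1/4$ or at least $1/2$. Distinguishing these cases is PSPACE-hard too.

## 4 When equilibria must be selected consistently

Without safety, choices at a later step can destroy the pure equilibria of an earlier game. We show that this is enough to express exponential computations in three steps, even with state-uniform policies. The reduction goes from tilings to rules on sets, then to clauses on words, and finally to an LF-MDP.

### 4.1 From tilings to rules on sets

A *tile system* is a finite set $\mathcal T$ with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathcal T^2$. A tiling of the torus $(\mathbb Z/2^m\mathbb Z)^2$ assigns tiles so that horizontally consecutive pairs lie in $\mathrm{Hor}$ and vertically consecutive pairs lie in $\mathrm{Ver}$. It *starts with* $w=w_0\cdots w_{\ell-1}$ if position $(j,0)$ holds $w_j$ for all $j<\ell$.

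We use the following consequence of [1, Theorem 6.1.2], which is restated in [11, Theorem 3.2].

**Tiling theorem.** *For every recursively enumerable language $\mathcal L$ there are a tile system and a polynomial-time map $x\mapsto w$, with $|w|=|x|=\ell$, such that the following hold for $\ell\ge1$.*

- *If $x\notin\mathcal L$, no torus with $m\ge\ell$ has a tiling that starts with $w$.*
- *If $x\in\mathcal L$, such a tiling exists for all large $m$.*

*When $\mathcal L\in\mathrm{NTIME}(2^{O(\ell)})$, there is an integer $\beta\ge1$, depending only on $\mathcal L$, such that $m\ge\beta\ell$ is large enough.*

Let $U$ be an unordered set of $m\ge\ell$ elements, and let $A,B,C,C'$ range over its subsets. An *atom* is an expression $R(E,E')$, where $R$ is a relation symbol and $E,E'$ are Boolean combinations of the four variables. We abbreviate $R(E,\emptyset)$ to $R(E)$. A *literal* is an atom or its negation.

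A *rule* consists of a clause, that is, a disjunction of literals, and a *guard*. The guard is a condition on the sizes of the regions of the Venn diagram of $A,B,C,C'$. A *solution* interprets each symbol as a relation on subsets of $U$, so that every clause holds whenever its guard does.

We use the following rules, with clauses written as implications where convenient.

| | Guard | Clause |
|---|---|---|
| 1 | $A$ is a singleton | $\mathrm{Pick}(A,A)$ |
| 2 | $B,C$ are singletons, $B\subseteq A$ | $\mathrm{Pick}(A,B)\to\mathrm{Pick}(A\cup C,B)\vee\mathrm{Pick}(A\cup C,C)$ |
| 3 | none | $\mathrm{Seg}(U)$ |
| 4 | $B$ is a singleton, $B\subseteq A$ | $\mathrm{Seg}(A)\wedge\mathrm{Pick}(A,B)\to\mathrm{Seg}(A\setminus B)$ |
| 5 | $B\setminus A$ is a singleton | $\mathrm{Seg}(A\setminus B)\wedge\mathrm{Seg}(A\triangle B)\to\mathrm{Next}(A,B)$ |
| 6 | none | $\mathrm{Next}(U,\emptyset)$ |
| 7 | none | $\mathrm{Num}(\emptyset,\emptyset)$ |
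| 8 | $C\subseteq C'$, $C'\setminus C$ is a singleton | $\mathrm{Num}(A,C)\wedge\mathrm{Next}(A,B)\to\mathrm{Num}(B,C')$ |
| 9 | none | $\bigvee_{d\in\mathcal T}T_d(A,B)$ |
| 10 | none | $\mathrm{Next}(A,B)\to\neg T_d(A,C)\vee\neg T_e(B,C)$, for each $(d,e)\notin\mathrm{Hor}$ |
| 11 | none | $\mathrm{Next}(A,B)\to\neg T_d(C,A)\vee\neg T_e(C,B)$, for each $(d,e)\notin\mathrm{Ver}$ |
| 12 | $C$ has size $j<\ell$, and $w_j=d$ | $\mathrm{Num}(A,C)\to T_d(A,\emptyset)$, for each $d\in\mathcal T$ |

The clauses depend only on the tile system. The input appears only in the guards of rule 12.

**Proposition 4.** *These rules have a solution if and only if the torus of side $2^m$ has a tiling that starts with $w$.*

**Proof:** For an enumeration $u_1,\dots,u_m$ of $U$, write $U_j=\{u_1,\dots,u_j\}$ and $\nu(A)=\sum_{u_j\in A}2^{j-1}$. Binary addition gives

$$\nu(B)=\nu(A)+1\iff \exists j:\ A\setminus B=U_{j-1}\ \text{ and }\ A\triangle B=U_j.\tag{1}$$

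Given a tiling, choose any enumeration and interpret the symbols as follows:

- $\mathrm{Pick}(A,B)$: $B$ is the singleton of the last element of $A$.
- $\mathrm{Seg}(A)$: $A$ is one of $U_0,\dots,U_m$.
- $\mathrm{Next}(A,B)$: $\nu(B)\equiv\nu(A)+1 \pmod{2^m}$.
- $\mathrm{Num}(A,C)$: $\nu(A)=|C|$.
- $T_d(A,B)$: position $(\nu(A),\nu(B))$ holds $d$.

Rule 5 follows from (1). Rule 8 holds because $|C'|\le m<2^m$, so the addition does not wrap around. The other rules are immediate.

Conversely, take a solution. By rules 1 and 2 and induction on $|A|$, every nonempty $A$ contains some $u$ with $\mathrm{Pick}(A,\{u\})$. Starting from $U$, remove such elements one at a time and name them $u_m,\dots,u_1$. Rules 3 and 4 give $\mathrm{Seg}(U_j)$ for all $j$.

By (1) and rules 5 and 6, $\mathrm{Next}(A,B)$ holds whenever $\nu(B)\equiv\nu(A)+1\pmod{2^m}$. By rules 7 and 8 and induction on $|C|$, $\mathrm{Num}(A,C)$ holds whenever $\nu(A)=|C|$.

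At position $(\nu(A),\nu(B))$, place a tile $d$ for which $T_d(A,B)$ holds. Rule 9 provides one, and rule 12 lets us choose $w_j$ at $(j,0)$. By rules 10 and 11 the result is a tiling. □

### 4.2 From rules on sets to clauses on words

Followers move independently, so we want constraints that one random move by one follower can test.

Let $\Lambda$ be an alphabet and $V$ a set of positions. The unknown is a function $X:\Lambda^V\to\{0,1\}$. For a position $v$ and $y\in\Lambda^{V\setminus\{v\}}$, let $X_v(\lambda,y)$ be its value on the word with $\lambda$ at $v$ and $y$ elsewhere.

**Definition 3.** A *line clause* $(v,y,I,b)$, with $\emptyset\ne I\subseteq\Lambda$ and $b\in\{0,1\}$, requires that $X_v(\lambda,y)=b$ for some $\lambda\in I$. A *line system* is a list of triples $(c,I,b)$. It imposes every line clause $(v,y,I,b)$ for which the count vector $c$ of $y$ gives a listed triple.

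When $|I|=2$, imposing both values of $b$ says that $X$ differs on two words. We can thus require $X$ to differ on words that differ in one position.

Let $\Gamma=\{0,1\}^6$. A word $z\in\Gamma^U$ encodes $A,B,C,C'$ and two spare sets $Y,Y'$. For each symbol $R$, add the *reference atom* $\alpha_R=R(Y,Y')$ to the atoms in the rules. The arguments of any atom $\alpha$ are obtained by applying a fixed map $\pi_\alpha:\Gamma\to\{0,1\}^2$ to each letter of $z$. We denote them by $\pi_\alpha(z)$.

Let $\Lambda$ consist of these atoms, their negations, the letters of $\Gamma$, and a starred copy $\gamma^*$ of each $\gamma\in\Gamma$. Take $|V|=m+1$. For every $v\in V$, every $z\in\Gamma^{V\setminus\{v\}}$ and every atom $\alpha$, impose:

- **(a)** $X_v(\alpha,z)\ne X_v(\neg\alpha,z)$.
- **(b)** $X_v(\alpha,z)\ne X_v(\alpha,z')$, whenever $z'$ results from replacing one letter $\gamma$ of $z$ by some $\eta^*$ with $\pi_\alpha(\eta)=\pi_\alpha(\gamma)$.
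- **(c)** $X_v(\alpha,z)\ne X_v(\neg\alpha_R,z)$, whenever $\alpha$ has symbol $R$ and $\pi_\alpha(z)=\pi_{\alpha_R}(z)$.
- **(d)** For each rule whose guard $z$ satisfies, $X_v(\lambda,z)=1$ for some literal $\lambda$ of its clause.

Each condition varies one position, and whether it is imposed depends only on the letters allowed there and the counts elsewhere. So this is a line system. Its alphabet does not depend on $m$ or on the guards.

**Proposition 5.** *For any finite set of rules, this line system has a solution if and only if the rules do. Moreover, for each solution $X$ and position $v$, there is a solution of the rules in which every literal $\lambda$ has truth value $X_v(\lambda,z)$ on every unstarred $z$.*

**Proof:** Suppose the rules have a solution. For each $v$, identify $V\setminus\{v\}$ with $U$. For unstarred $z$, let $X_v(\lambda,z)$ be the truth value of the literal $\lambda$. On a word with exactly one literal and one star, give $X$ the opposite of its value when the star is erased. Set $X=0$ elsewhere. This is well defined, because the unique literal identifies $v$. Conditions (a) to (d) hold.

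Conversely, fix a solution $X$ and a position $v$. Two applications of (b), through the same starred word, show that $X_v(\alpha,z)$ is unchanged when a letter is replaced by another with the same image under $\pi_\alpha$. Hence $X_v(\alpha,z)$ depends only on $\pi_\alpha(z)$. We may therefore define $R(Y,Y')$ as $X_v(\alpha_R,z)$, for any $z$ with spare sets $Y,Y'$.

Let $\alpha$ be an atom of the rules, with symbol $R$. Given $z$, overwrite its spare sets with $\pi_\alpha(z)$ to obtain $\tilde z$. Since $\alpha$ does not use the spare sets, $\pi_\alpha(z)=\pi_\alpha(\tilde z)=\pi_{\alpha_R}(\tilde z)$. By (a) and (c),

$$X_v(\alpha,z)=X_v(\alpha,\tilde z)=X_v(\alpha_R,\tilde z)=R(\pi_\alpha(z)).$$

Negated atoms have the right values by (a), and the rules hold by (d). □

### 4.3 From clauses on words to an LF-MDP

Given a line system, take $n=|V|+2$ and $H=3$. The follower states are the letters of $\Lambda$, the pairs $(I,b)$, and

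$$J,\ J',\ O,\ O',\ P_0,\ P_1,\ P_{00},\ P_{01},\ P_{10},\ P_{11},\ \bot.$$

Every transition not described below leads to $\bot$. Put $\theta=1+1/(2|\Lambda|)$.

**Step 1.** A *test state* has one follower in $J$, one in $J'$, one in some $(I,b)$, and all others in $\Lambda$, with letter counts $c$ such that $(c,I,b)$ is listed. In a test state:

- Followers in $\Lambda$ keep their letters.
- The follower in $(I,b)$ moves to a uniformly random letter of $I$.
- The follower in $J$ moves to $P_b$ with action 0, and to $O$ with action 1.
- The follower in $J'$ moves to $P_{1-b}$ with action 0, and to $O'$ with action 1.

**Step 2.** A *word state* has one follower in $P_0$, one in $P_1$, and all others in $\Lambda$. In a word state, the follower in $P_j$ moves to $P_{ja}$ when it plays $a$. In any joint state, the rewards at this step are:

- $\theta$ for a follower in $O$, if nobody is in $O'$.
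- 1 for a follower in $O'$, if somebody is in $O$.
- 1 for a follower in $P_0$ or $P_1$, if somebody is in $O'$.

**Step 3.** A follower in $P_{ja}$ receives $1+[a=j]$ if somebody is in $P_{(1-j)a}$.

**Proposition 6.** *If the line system has a solution, this model has a state-uniform deterministic equilibrium that plays a strict Nash equilibrium in every game. Otherwise it has no deterministic $\varepsilon$-equilibrium for $\varepsilon=1/(3|\Lambda|)$.*

**Proof:** Followers are active only in test states at step 1 and in word states at step 2.

In a word state, the two active followers receive 0 if their actions differ. If both play $a$, the one in $P_a$ receives 2 and the other receives 1. The two agreements are strict equilibria, and they are the only pure $\varepsilon$-equilibria.

Fix an agreement in every word state, and consider a test state. If $J$ and $J'$ both play 0, the next state is a word state. Let $\mu$ be the probability that the agreement there is $b$. Either $\mu=0$ or $\mu\ge1/|\Lambda|$. The payoffs of $(J,J')$ are:

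| | $J'$ plays 0 | $J'$ plays 1 |
|---|---|---|
| $J$ plays 0 | $(1+\mu,\ 2-\mu)$ | $(1,\ 0)$ |
| $J$ plays 1 | $(\theta,\ 0)$ | $(0,\ 1)$ |

From the profiles $(0,1)$ and $(1,0)$, the follower in $J'$ gains at least 1 by deviating. From $(1,1)$, the follower in $J$ gains 1. The profile $(0,0)$ is a strict equilibrium if $\mu>0$. If $\mu=0$, the follower in $J$ gains $\theta-1>\varepsilon$ by leaving it.

Suppose a deterministic $\varepsilon$-equilibrium exists. Fix two followers $i_0,i_1$ and identify the others with $V$. For a word in $\Lambda^V$, let $X$ be the agreement played when the others spell that word and $i_j$ is in $P_j$ for $j=0,1$.

For an imposed clause $(v,y,I,b)$, consider the test state with $v$ in $(I,b)$, $i_b$ in $J$, $i_{1-b}$ in $J'$, and $y$ elsewhere. It must have $\mu>0$, which says that $X$ satisfies the clause.

Conversely, let $X$ be a solution. For each ordered pair $(i_0,i_1)$, fix a bijection between the other followers and $V$, and choose the agreements according to $X$. Every test state then has $\mu>0$, so we can prescribe $(0,0)$ there. All inactive followers play 0. Each active follower is alone in its state, so the policy is state-uniform. □

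### 4.4 Complexity of unrestricted models

For a fixed language, Propositions 4 to 6 give a polynomial-time reduction with constant $k$ and $n=m+3$. When several languages are used below, we take the largest $k$, adding unused states as needed.

**Proposition 7 (Existence).** *There are constants $k$, $\varepsilon>0$ and $\delta>0$ such that the following hold for $|A^F|=2$, $|A^L|=1$, $H=3$ and rewards in $[-1,2]$.*

1. *Existence is NEXP-complete.*
2. *It is NEXP-hard to distinguish models with a state-uniform deterministic equilibrium from models with no deterministic $\varepsilon$-equilibrium.*
3. *No deterministic algorithm decides Existence in time $2^{\delta n}\,\mathrm{poly}(|\mathcal M|)$.*

**Proof:** A policy on all joint states can be guessed and checked in time $2^{O(n)}\mathrm{poly}(|\mathcal M|)$. For hardness, apply the reduction with $m=\beta\ell$ to a NEXP-complete language in $\mathrm{NTIME}(2^{O(\ell)})$, which exists by padding. This proves the first two statements.

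By the time hierarchy theorem, some language lies in $\mathrm{DTIME}(2^{O(\ell)})$ but not in $\mathrm{DTIME}(2^\ell)$. Its reduction has $n=\beta\ell+3$. An algorithm as in the third statement, with $\delta=1/(2\beta)$, would decide it in time $2^{\ell/2}\mathrm{poly}(\ell)$, a contradiction. □

The horizon is the smallest possible for one leader action. For $H=1$ a deterministic equilibrium always exists. For $H=2$, a follower's final value is its maximum reward, which depends only on its state and the counts. Up to permutation, a first-step profile is described by the number of followers using each state–action pair. There are polynomially many such descriptions, and each can be tested as in Proposition 1.

With two leader actions, Existence is NEXP-complete already for $H=2$. Delete step 3, and in a word state pay $1+[a^L=j]$ to the follower in $P_j$. The leader is indifferent, and its action replaces the agreement in the proof of Proposition 6.

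Knowing that an equilibrium exists does not remove the exponential cost.

**Proposition 8 (Evaluation).** *There are constants $k$ and $\delta>0$ such that the following holds for $|A^F|=2$, $|A^L|=1$ and $H=3$. On models promised to have a state-uniform deterministic equilibrium, Evaluation is EXP-hard and has no deterministic algorithm running in time $2^{\delta n}\,\mathrm{poly}(|\mathcal M|)$.*

**Proof:** Let $\mathcal L\in\mathrm{DTIME}(2^{O(\ell)})$. Build the rules for $\mathcal L$ and for its complement, with disjoint symbols and a common sufficiently large $m=O(\ell)$. Introduce a new atom $Z=Z(\emptyset,\emptyset)$. Add the literal $\neg Z$ to every clause of the first set of rules, and $Z$ to every clause of the second.

The combined rules always have a solution, and every solution has $Z=[x\in\mathcal L]$. The resulting model therefore satisfies the promise.

Take a word state at step 2 whose word consists of the letter $Z$ and $m$ letters of $\Gamma$. By Proposition 5 and the proof of Proposition 6, every deterministic equilibrium plays the agreement $[x\in\mathcal L]$ there. Choose $\mathcal L$ to be EXP-complete for the first claim, and as in Proposition 7(3) for the second. □

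Finally, one cannot settle Existence for large populations by examining a representative smaller one. A *capped family* is given by a number $K$ and finite tables that depend on the counts only through $(\min(c_s,K))_{s\in S}$. It defines a model $\mathcal M_n$ for every $n$.

**Proposition 9 (Large populations).** *For some constant $k$, with $|A^F|=2$, $|A^L|=1$ and $H=3$, it is undecidable whether a capped family has deterministic equilibria for all large $n$.*

**Proof:** Apply the reduction to the halting problem, leaving $m$ free. Apart from the guards of rule 12, every condition on counts tests whether a sum of counts is 0 or 1. Rule 12 needs the exact value of a sum only when it is below $\ell$. The models thus form a capped family with $K=\ell+1$.

If the machine halts, $\mathcal M_n$ has a deterministic equilibrium for all large $n$. Otherwise it has none for any $n\ge\ell+3$. □

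### 4.5 Connection with symmetric games and stochastic games

The closest result is that of Brandt, Fischer and Holzer [3]. They show that the pure equilibrium problem is tractable in one-shot symmetric and anonymous games with a fixed number of actions, and NP-hard when the number of actions grows. Ryan, Jiang and Leyton-Brown [7] obtain NP-completeness with a fixed number of actions, using circuits to describe exponentially many players.

For dynamic games, Conitzer and Sandholm [4] prove PSPACE-hardness for pure equilibria of symmetric two-player Markov games with unobserved play, and NP-hardness when the horizon is finite. Their state space grows with the input. Bouyer, Markey and Vester [2] obtain undecidability and complexity results for symmetric games with partial observation and temporal-logic objectives.

Here play is fully observed, the individual state and action sets are fixed, and the model on counts is written out in full. We know of no earlier PSPACE or NEXP lower bound in this setting.

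Several ingredients are borrowed. Penalizing a violated clause by a game without pure equilibria appears in [4]. Guessing an order on an unordered set goes back to Fagin [5], and deriving one from a choice function to Zermelo [12]. Binary addressing of an exponential torus is standard [1, 11]. The new steps are the audits, which extract a reusable order from any selection of pure equilibria, and the encoding of rules on sets by anonymous one-step tests.

## 5 Concluding remarks and future work

**Table 1.** Deterministic equilibria with fixed follower state and action sets.

| Assumption | Horizon | Result |
|---|---|---|
| Count-based induction completes | in the input | Polynomial time (Proposition 1) |
| The model is safe ($k=21$) | in the input | Evaluation is PSPACE-complete (Proposition 3) |
| A state-uniform equilibrium exists (large constant $k$) | 3 | Evaluation is EXP-hard (Proposition 8) |
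| None (large constant $k$) | 3 | Existence is NEXP-complete (Proposition 7) |

The two abstractions of [8] have separate limits. Section 3 shows the cost of allowing followers in the same state to act differently. Section 4 shows that even when they act alike, an equilibrium may have to distinguish joint states with equal counts. Indeed, the existence of a count-based deterministic equilibrium is in NP, by the computation in Proposition 1. Since NP ≠ NEXP, some models of Proposition 7 have a state-uniform equilibrium and no count-based one.

These bounds are specific to deterministic policies. Applying Nash's theorem on symmetric equilibria [6] at each step always gives a stochastic equilibrium that depends only on counts and own states. Our constructions also detect single followers, so they do not cover models whose data vary smoothly with the proportions $c/n$. That case remains open here, as does the least $k$ for which each bound holds.
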